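# The ln ln n Factor in Top-k Arm Selection Is Necessary for Black-Box Estimators and for Quantum Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

The Best-$k$-Arm problem asks for the $k$ largest of $n$ unknown means. Chen, Li and Qiao proved an instance-wise lower bound that charges each arm a *maximum* over gap scales, and an upper bound that charges the *sum* of the same terms. The two differ by a factor of up to $\ln\ln n$. We show that this factor is necessary in two models.

For algorithms that use mean estimates as black boxes, we raise the lower bound to the sum on every instance. For algorithms with a quantum oracle for each arm, we determine the complexity of every instance, up to an additive iterated-logarithm term, through a polynomial extremal problem. The logarithmic integral of Paley and Wiener then shows that the sum is, up to that term, the best possible monotone bound in the gaps. Both models have instances of complexity $\Theta(n\ln n\ln\ln n)$ on which the maximum is $\Theta(n\ln n)$.

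## 1 INTRODUCTION

Pure exploration in multi-armed bandits studies how many noisy observations are needed to choose well among several alternatives. For the task of choosing the best $k$ of $n$ arms, Chen, Li and Qiao [CLQ17] gave upper and lower bounds that nearly agree on each instance.

Their two bounds have the same ingredients. Telling a good arm apart from $b_j$ bad arms within distance about $2^{-j}$ costs $4^j\ln b_j$ samples. The lower bound takes the largest of these costs over $j$, and the upper bound adds them.

Which expression is right depends on whether one measurement can serve all scales at once. An average of $T$ Gaussian samples can, because it errs by $\varepsilon$ with probability at most $2e^{-T\varepsilon^2/2}$ for every $\varepsilon$ simultaneously. We study two models that lack this property. The first retains the single-accuracy guarantee on which elimination algorithms rely. The second is the quantum bandit model of [WZL+23], with no restriction on how observations are processed.

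**Definition 1.1 (Best-$k$-Arm).** An instance consists of $n$ arms with unknown means in $[0,1]$, presented in uniformly random order. Writing $\mu_{[i]}$ for the $i$-th largest mean, we require $\mu_{[k]}>\mu_{[k+1]}$. An algorithm is *$\delta$-correct* if, on every instance, it halts almost surely and returns the best $k$ arms with probability at least $1-\delta$. An instance is *central* if its means lie in $[1/4,3/4]$.

The central range is a translate of the range $[0,1/2]$ used in [CLQ17].

**Definition 1.2 (Estimator model).** Fix $\alpha\in[1,2]$. For $0<\varepsilon\le1$ and $0<\gamma\le1/2$, the query $\mathsf{Est}(A,\varepsilon,\gamma)$ costs $\varepsilon^{-\alpha}\ln\gamma^{-1}$. It returns a fresh draw from a distribution that depends on $(A,\varepsilon,\gamma)$. With probability at least $1-\gamma$ the answer is *accurate*, meaning within $\varepsilon$ of the mean $\mu_A$. Such a family of distributions is an *estimator*. An algorithm must be $\delta$-correct for every estimator.

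Sub-Gaussian samples implement this model with $\alpha=2$.

**Definition 1.3 (Quantum model).** Arm $A$ is the one-qubit rotation $U_A$ by the angle $\theta_A=\arcsin\sqrt{\mu_A}$. A *pull* costs 1: the algorithm names an arm and applies $U_A$ or $U_A^{-1}$, possibly controlled. Between pulls it may perform any quantum operation, including measurements with countably many outcomes. The outcomes determine the next arm, the stopping time and the answer. In this model we set $\alpha=1$.

Up to a fixed gate, $U_A$ is the reward oracle of a Bernoulli arm. The choice of arm is classical, but the workspace may stay coherent and entangled across different arms.

Throughout, $0<\delta\le0.1$, and all hidden constants are absolute.

### 1.1 Our Results

#### 1.1.1 Notations

**Gaps and levels.** The best $k$ arms are *large* and the others are *small*. A large arm and a small arm are *opposite*. The gap $\Delta_A$ is $\mu_A-\mu_{[k+1]}$ for a large arm and $\mu_{[k]}-\mu_A$ for a small arm. Let $\tau=(\mu_{[k]}+\mu_{[k+1]})/2$, so that $\Delta_A/2\le|\mu_A-\tau|\le\Delta_A$.

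Let $\varepsilon_j=2^{-j}$. The *level* $i_A$ is the $j$ with $\varepsilon_{j+1}<\Delta_A\le\varepsilon_j$; gaps above $1/2$ get level 1. The last occupied level $R$ is the same on both sides.

**Groups.** The large and small arms of level $j$ form the groups $G_j^+$ and $G_j^-$. Put $a_j=\sum_{l\ge j}|G_l^+|$ and $b_j=\sum_{l\ge j}|G_l^-|$. The logarithm of a zero count is read as 0.

**Complexity terms.** Let $H=\sum_A\Delta_A^{-\alpha}$ and $\widetilde H=\sum_A\Delta_A^{-\alpha}\ln(1+i_A)$. The latter is the usual $\ln\ln\Delta^{-1}$ term. Let

$$H^{\max}=\sum_i|G_i^+|\max_{j\le i}\varepsilon_j^{-\alpha}\ln b_j+\sum_i|G_i^-|\max_{j\le i}\varepsilon_j^{-\alpha}\ln a_j,$$

$$H^{\rm sum}=\sum_i|G_i^+|\sum_{j\le i}\varepsilon_j^{-\alpha}\ln b_j+\sum_i|G_i^-|\sum_{j\le i}\varepsilon_j^{-\alpha}\ln a_j=\sum_{j\le R}\varepsilon_j^{-\alpha}(a_j\ln b_j+b_j\ln a_j),$$

$$\Psi=H\ln\delta^{-1}+\widetilde H+H^{\rm sum}.$$

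For Gaussian samples, with $\alpha=2$, [CLQ17] proves the lower bound $\Omega(H\ln\delta^{-1}+H^{\max})$ and the upper bound $O(\Psi)$. (Theorem 1.2 there is printed with single group sizes inside the logarithms. We follow its proof, which uses the cumulative counts.)

#### 1.1.2 Lower Bounds

**Theorem 1.1.** *For every central instance there is an estimator under which every $\delta$-correct algorithm has expected cost $\Omega(H\ln\delta^{-1}+H^{\rm sum})$.*

Thus no algorithm whose analysis rests only on $(\varepsilon,\gamma)$-estimates can improve the term $H^{\rm sum}$, on any central instance.

In the quantum model there is no adversarial estimator, and the obstruction is analytic. A *filter of degree $d$* is a function $f:[0,1]\to[0,1]$ of the form $f(\mu)=F(\arcsin\sqrt\mu)$, where $F$ is a real trigonometric polynomial of degree at most $d$ with $0\le F\le1$ on $\mathbb R$.

**Definition 1.4 (Filter degree).** The *filter degree* $d_A$ of an arm $A$ is the least integer $d\ge\Delta_A^{-1}$ for which some filter $f$ of degree $d$ satisfies

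$$f(\mu_A)\ge\frac12\qquad\text{and}\qquad\sum_{B\text{ opposite to }A}f(\mu_B)\le1.$$

**Theorem 1.2.** *On every central instance, every $\delta$-correct quantum algorithm pulls each arm $A$ at least $\Omega(\Delta_A^{-1}\ln\delta^{-1}+d_A)$ times in expectation.*

To evaluate $d_A$, take any group sizes in which level 1 is empty and both sides have the same last level $R$. The *evenly spaced instance* with these sizes has $\mu_{[k]}=\frac12+\frac38\varepsilon_R$ and $\mu_{[k+1]}=\frac12-\frac38\varepsilon_R$. A group of $g$ arms at level $j$ has the gaps $(\frac34+\frac{l}{4g})\varepsilon_j$ for $0\le l<g$. This instance is central.

**Theorem 1.3.** *The following hold in the quantum model.*

1. *In an evenly spaced instance, each $A\in G_i^+$ has $d_A=\Omega\big(\sum_{j\le i}\varepsilon_j^{-1}\ln|G_j^-|\big)$. The same holds with the sides exchanged.*
2. *Let $\mathcal I$ be a central instance with all gaps at most $1/4$. There is a central instance $\mathcal I'$, with the same $n$ and $k$ and with no count $a_j$ or $b_j$ larger than in $\mathcal I$, on which every $\delta$-correct algorithm makes at least $c\,\Psi(\mathcal I)-\widetilde H(\mathcal I)$ pulls in expectation. Here $c>0$ is absolute.*

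#### 1.1.3 Upper Bounds

**Theorem 1.4.** *In the estimator model, one $\delta$-correct algorithm has expected cost $O(\Psi)$ on every instance. The same holds in the quantum model.*

For $\alpha=2$ this is the bound of [CLQ17]. We include a short proof to show that it holds in the models of our lower bounds.

**Theorem 1.5.** *For every central instance $\mathcal I$ there is a $\delta$-correct quantum algorithm that makes $O(H\ln\delta^{-1}+\widetilde H+\sum_Ad_A)$ pulls on $\mathcal I$ in expectation.*

Up to $\widetilde H$ and constant factors, these theorems determine the complexity of every central instance in both models (Table 1). Theorems 1.3 and 1.4 show, to the same precision, that $\Psi$ is the smallest quantum upper bound that is a nondecreasing function of the counts $a_j,b_j$. Appendix A proves the following consequence.

**Corollary 1.6.** *Let $\delta=0.1$. In both models there are instances, with $n$ arbitrarily large, whose optimal expected cost is $\Theta(n\ln n\ln\ln n)$, although $H+\widetilde H+H^{\max}=\Theta(n\ln n)$.*

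**Table 1: Instance-wise bounds, omitting the common term $H\ln\delta^{-1}$**

| Model | Source | Lower bound | Upper bound |
|---|---|---|---|
| Gaussian samples | [CLQ17] | $H^{\max}$ | $H^{\rm sum}+\widetilde H$ |
| Estimators | This paper | $H^{\rm sum}$ | $H^{\rm sum}+\widetilde H$ |
| Quantum | This paper | $\sum_A d_A$ | $\sum_A d_A+\widetilde H$ |

We do not claim that the factor $\ln\ln n$ is necessary for unrestricted algorithms with Gaussian samples. For them, Theorem 1.1 is a barrier to a method of proof. We also leave open how much of $\widetilde H$ is needed, and whether one algorithm attains Theorem 1.5 on all instances.

### 1.2 Related Work

**Classical arms.** Simchowitz, Jamieson and Recht [SJR17] obtained the $H^{\max}$ lower bound independently of [CLQ17]. For $k=1$, the instance-wise complexity was determined in [AKL26, YZZ26]. The present question does not arise there, because $H^{\rm sum}=O(H)$ when $k=1$.

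**Quantum arms.** The model is due to Wan et al. [WZL+23], and [WCA+25] studies it for $k=1$. The closest lower bound is that of Liu, Li and Lui [LLL26], in a line that includes [MdW23]. They combine truncation, the polynomial method and a Remez inequality to show that testing one mean against an interval needs $\Omega(\ln\delta^{-1})$ pulls. A gap-dependent form appears in [QB26]. The term $\Delta_A^{-1}\ln\delta^{-1}$ in Theorem 1.2 follows their approach. Our contribution is the term $d_A$, which grows with the number and placement of the other arms at constant $\delta$.

Oracles that address many arms in superposition [WYLC21, GJW24] are stronger, and our lower bounds do not apply to them.

**Phase estimation.** Imai and Hayashi [IH09] observed that the probe state minimizing a tail probability depends on the width of the interval considered. The trade-off across widths that we use comes from the classical logarithmic integral [Koo88].

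**Borrowed techniques.** Lemma 4.2 adapts the dense clusters and mixed arms of [CLQ17]. The coupling in Section 3 is in the spirit of the simulator of [SJR17]. The upper bounds use halving [KS10], two-sided elimination [CLQ17], parallel simulation [CL15], guessing followed by verification [Kar16], and an instance-specific threshold with a fallback algorithm [AKL26].

## 2 PRELIMINARIES

**A guessing game.** Both lower bounds reduce to the following fact.

**Fact 2.1.** *Place $m+1$ distinct objects, one of them marked, into $m+1$ closed boxes in uniformly random order. A player opens boxes one at a time and may finally point to a closed box. That box holds the marked object with probability at most $1/(m+1)$.*

This follows by induction on $m$. Pointing at once wins with probability $\frac1{m+1}$. Opening a box first wins with probability at most $\frac m{m+1}\cdot\frac1m$.

**Amplitude estimation.** Theorem 12 of [BHMT02] estimates $\mu_A$ within $\pi/M+\pi^2/M^2$, with probability at least $8/\pi^2$, using $O(M)$ pulls. Taking medians gives the next fact.

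**Fact 2.2.** *In the quantum model, $\mathsf{Est}(A,\varepsilon,\gamma)$ can be implemented with $O(\varepsilon^{-1}\ln\gamma^{-1})$ pulls.*

**Filters.** Let $J=[1/8,7/8]$. The next lemma, proved in Appendix B, says that the costs of making a filter small on disjoint intervals add up.

**Lemma 2.1 (Logarithmic integral).** *A filter $f$ of degree $d$ is $d$-Lipschitz on $J$. If $d\ge1$ and $f(\mu_0)\ge1/2$ for some $\mu_0\in J$, then*

$$\int_J\frac{\ln(1/f(\mu))}{(\mu-\mu_0)^2+d^{-2}}\,\mathrm d\mu\le60d.$$

## 3 LOWER BOUND FOR ESTIMATORS

### 3.1 The Estimator

Let $z_\varepsilon(x)$ be $(x-\tau)/\varepsilon$ rounded toward zero. A query $(\varepsilon,\gamma)$ to an arm of mean $x$ returns $\tau+\varepsilon Z$, where:

- with probability $1-\gamma$, $Z=z_\varepsilon(x)$;
- with probability $\gamma$, $Z$ is drawn from the distribution $\pi(z)=2^{-|z|}/3$ on the integers.

This is a valid estimator. We write $P_x$ for the law of $Z$, suppressing $\varepsilon$ and $\gamma$.

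Fix $A\in G_i^+$; small arms are symmetric. For $j\le i$, define the *$j$-weight* of a query by

$$w_j(\varepsilon,\gamma)=\mathbf 1[\varepsilon\le\varepsilon_j]\,\big(\ln(3/\gamma)+\varepsilon_i/\varepsilon\big).$$

Let $W_j$ be the total $j$-weight of the queries made to $A$.

**Lemma 3.1.** *Every $\delta$-correct algorithm has $\mathrm E[W_j]\ge\frac15\ln b_j$ for all $j\le i$, and $\mathrm E[W_i]\ge\frac14\ln\delta^{-1}$.*

### 3.2 Proof of Theorem 1.1

Summing a geometric series and using $\alpha\ge1$ and $\gamma\le1/2$, every query satisfies

$$\sum_{j\le i}\varepsilon_j^{-\alpha}w_j(\varepsilon,\gamma)\le2\max(\varepsilon,\varepsilon_i)^{-\alpha}\Big(\ln\frac3\gamma+\frac{\varepsilon_i}\varepsilon\Big)\le2\varepsilon^{-\alpha}\Big(\ln\frac3\gamma+1\Big)\le9\varepsilon^{-\alpha}\ln\gamma^{-1}.$$

So the expected cost spent on $A$ is at least $\frac19\sum_{j\le i}\varepsilon_j^{-\alpha}\mathrm E[W_j]$. By Lemma 3.1 this is

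$$\Omega\Big(\Delta_A^{-\alpha}\ln\delta^{-1}+\sum_{j\le i}\varepsilon_j^{-\alpha}\ln b_j\Big).$$

The estimator does not depend on $A$, so we may sum over all arms. ∎

### 3.3 Proof of Lemma 3.1

**Domination.** If $|x-\tau|\le\varepsilon_j$, then $P_x\ge e^{-w_j}P_{\mu_A}$ pointwise. For $\varepsilon>\varepsilon_j$, both means are rounded to 0 and the laws coincide. For $\varepsilon\le\varepsilon_j$, every $z\ne z_\varepsilon(\mu_A)$ has $P_x(z)\ge\gamma\pi(z)=P_{\mu_A}(z)$. The remaining point $z=z_\varepsilon(\mu_A)$ has $P_x(z)\ge\gamma2^{-\varepsilon_i/\varepsilon}/3\ge e^{-w_j}$.

**Lifetimes.** An arm with such a mean $x$ can therefore be generated as follows. Give it an independent *lifetime* $\xi$, exponentially distributed with mean 1.

- While its total $j$-weight, including the current query, is at most $\xi$, answer from $P_{\mu_A}$.
- Answer the query that first takes the total above $\xi$ from $(P_x-e^{-w_j}P_{\mu_A})/(1-e^{-w_j})$.
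- Answer all later queries from $P_x$.

By memorylessness, each answer has conditional law $P_x$ given the past, as required.

**The first bound.** Put $b=b_j\ge1$ and $W=\frac12\ln b$. Generate the $b$ small arms of level at least $j$ in this way, and call one an *impostor* if its lifetime is at least $W$. The number $M$ of impostors is binomial with parameters $b$ and $b^{-1/2}$.

Condition on all lifetimes and on the positions of all arms other than $A$ and the impostors. Treat the remaining $M+1$ positions as boxes. Open a box just before a query takes its total weight above $W$. Closed boxes all answer from $P_{\mu_A}$, so a player in Fact 2.1 can simulate the algorithm.

If the algorithm is correct and $W_j\le W$, then the box of $A$ is closed and is the only box in the returned set. Hence

$$\Pr[\text{correct},\,W_j\le W]\le\mathrm E\frac1{M+1}\le\frac{\sqrt b}{b+1}\le\frac12.$$

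It follows that $\Pr[W_j>W]\ge0.4$, which gives the first bound.

**The second bound.** Put $W=\frac12\ln\delta^{-1}$. Change the mean of $A$ to some $x\ge0$ with $\tau-\varepsilon_i\le x<\mu_{[k+1]}$, keeping $\tau$ fixed in the estimator. The original answer is now wrong, so it is returned with probability at most $\delta$.

This remains true if the change creates a tie at rank $k$. Raise one tied arm by a small $\zeta>0$ and keep its answer distributions for $\varepsilon\ge\zeta$. They remain valid, because we round toward $\tau$. So the bound $\delta$ holds for runs that use only accuracies $\varepsilon\ge\zeta$, and we let $\zeta\to0$.

Now generate the changed arm with a lifetime, using $j=i$. With probability $e^{-W}=\sqrt\delta$, it answers as $A$ does until its weight exceeds $W$. Thus $\sqrt\delta\cdot\Pr[\text{correct},\,W_i\le W]\le\delta$, where the probability refers to the original instance. We conclude that $\Pr[W_i>W]\ge1-\delta-\sqrt\delta\ge1/2$. ∎

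## 4 QUANTUM LOWER BOUND

### 4.1 From an Algorithm to a Filter

Fix a central instance, a $\delta$-correct algorithm and a large arm $A$; small arms are again symmetric. Let $t$ be the expected number of pulls of $A$, which we may assume finite, and let $T=\lfloor4t\rfloor$.

For $x\in[0,1]$, change the mean of $A$ to $x$ and run the algorithm with the arms in random order. Let $f(x)$ be the probability that it halts, returns the original large arms, and pulls $A$ at most $T$ times.

**Lemma 4.1.** *The function $f$ is a filter of degree $2T$. It satisfies $f(\mu_A)\ge0.65$, and $f(x)\le\delta$ for all $x\le\mu_{[k+1]}$.*

*Proof.* We use the polynomial method [BBC+01]. Let the angle $\theta$ of $A$ be any real number. Fix an order of the arms and a halting sequence of measurement outcomes with at most $T$ pulls of $A$. Each such pull is affine in $\cos\theta$ and $\sin\theta$. So the probability of the sequence is a trigonometric polynomial in $\theta$ of degree at most $2T$.

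Sum over the sequences that return the original answer, and average over orders. The result lies in $[0,1]$. It is a pointwise limit of trigonometric polynomials of degree at most $2T$, so it is such a polynomial.

Markov's inequality gives $f(\mu_A)\ge1-\delta-1/4$. For $x<\mu_{[k+1]}$ the original answer is wrong, so $f(x)\le\delta$. If the change creates a tie at rank $k$, raise one tied arm by $\zeta\to0$ and apply Fatou's lemma to the sum over sequences. Continuity covers $x=\mu_{[k+1]}$. ∎

The key property of $f$ is that it is small wherever small arms are crowded. The same $f$ serves all locations, which lets us combine scales later.

**Lemma 4.2 (Crowding).** *If $x\in J$ and $m$ small arms have means within $\eta$ of $x$, then*

$$f(x)\le\frac1{m+1}+2mT\eta.$$

We first derive Theorem 1.2 from these two lemmas.

### 4.2 Proof of Theorem 1.2

Write $\Delta=\Delta_A$. The filter falls by at least $0.55$ between $\mu_A$ and $\mu_{[k+1]}$, and it is $2T$-Lipschitz there. Hence $T\Delta\ge1/4$.

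**The confidence term.** Apply Lemma 2.1 with $\mu_0=\mu_A$ and $d=2T$. On the interval $[\mu_{[k+1]}-\Delta/4,\,\mu_{[k+1]}]\subseteq J$, we have $f\le\delta$ and the denominator is at most $6\Delta^2$. Therefore $\ln\delta^{-1}/(24\Delta)\le120T$.

**Counting the arms where $f$ is large.** Fix $D\ge\Delta$ and $y\in(0,1]$. Let $r(y)$ count the small arms $B$ with $\mu_A-\mu_B\le D$ and $f(\mu_B)>y$. Put $m=\lfloor2/y\rfloor$ and $\eta=y/(4mT)$.

No interval of length $\eta$ contains $m$ of these arms, since Lemma 4.2 would give $f(\mu_B)<y$ at each of them. Thus

$$r(y)\le m\Big(\frac D\eta+1\Big)\le\frac{16TD}{y^3}+\frac2y\le\frac{24TD}{y^3}.$$

Integrating over $y$,

$$\sum_{B\text{ small},\ \mu_A-\mu_B\le D}f(\mu_B)^4=\int_0^14y^3r(y)\,\mathrm dy\le96TD.\tag{1}$$

**Localizing.** Let $M=250T$, and let $K$ be the filter given by the Fejér kernel $\big|M^{-1}\sum_{l=0}^{M-1}e^{\mathrm il(\theta-\theta_A)}\big|^2$. It satisfies $K(\mu_A)=1$. Since $|\theta-\theta_A|\ge|\mu-\mu_A|$, it also satisfies $K(\mu)\le10/(M(\mu-\mu_A))^2$.

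Put $g=f^4K$. Split the small arms into the shells $2^l\Delta\le\mu_A-\mu_B<2^{l+1}\Delta$ for $l\ge0$. By (1),

$$\sum_{B\text{ small}}g(\mu_B)\le\sum_{l\ge0}96T\,2^{l+1}\Delta\cdot\frac{10}{M^24^l\Delta^2}=\frac{3840T}{M^2\Delta}\le\frac{15360T^2}{M^2}<\frac14.$$

Finally, let $h=1-(1-g)^4$. This is a filter of degree $4(8T+M)=1032T$, and $1032T\ge\Delta^{-1}$. Since $h\le4g$, its values at the small arms sum to at most 1. Also $h(\mu_A)\ge1-(1-0.65^4)^4>1/2$. Therefore $d_A\le1032T\le4128t$. ∎

### 4.3 Proof of Lemma 4.2

Consider the experiment that defines $f(x)$. Modify each of the $m$ small arms so that its first $T$ pulls use the rotation for mean $x$. Its later pulls are unchanged.

We bound the effect by a hybrid argument [BBBV97], making the $mT$ replacements one at a time. Each replacement concerns the $s$-th pull of one arm, which occurs at most once in a run. The function $\arcsin\sqrt\mu$ is 2-Lipschitz on $J$, so the unitary at that pull changes by at most $2\eta$ in operator norm. The process before the pull is unchanged, and the state after it moves by at most $2\eta$ in trace distance. Later operations cannot increase this distance. In total, the probability of any event changes by at most $2mT\eta$.

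In the modified experiment, condition on the positions of all arms other than $A$ and these $m$ arms. Treat the remaining positions as boxes, and open a box just before its $(T+1)$-th pull. Every closed box applies the rotation for $x$. A player in Fact 2.1 can therefore simulate the whole quantum computation, including its entanglement across arms. Opening a box is a classical event, because arms are named classically.

On the event that defines $f$, the box of $A$ is closed and is the only box in the returned set. In the modified experiment, that event thus has probability at most $1/(m+1)$. ∎

### 4.4 Proof of Theorem 1.3

**First statement.** Let $d=d_A$, let $f$ be a filter as in Definition 1.4, and put $g_j=|G_j^-|$. Note that $d\varepsilon_j\ge1$ for all $j\le i$.

For $j\le i$ with $g_j\ge1$, let $J_j=[\mu_{[k]}-\varepsilon_j,\ \mu_{[k]}-\frac34\varepsilon_j]$. These intervals are disjoint and lie in $J$. Each $J_j$ consists of $g_j$ cells of length $\varepsilon_j/(4g_j)$, and the right endpoints of the cells are the means in $G_j^-$. By the Lipschitz bound, the average of $f$ over $J_j$ is at most

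$$\frac1{g_j}\sum_{B\in G_j^-}f(\mu_B)+\frac{d\varepsilon_j}{4g_j}\le\frac{2d\varepsilon_j}{g_j}.$$

Jensen's inequality gives $\int_{J_j}\ln(1/f)\ge\frac{\varepsilon_j}4\ln\frac{g_j}{2d\varepsilon_j}$. On $J_j$ we have $(\mu-\mu_A)^2+d^{-2}\le5\varepsilon_j^2$. So Lemma 2.1 yields

$$\sum_{j\le i,\ g_j\ge1}\varepsilon_j^{-1}\ln\frac{g_j}{2d\varepsilon_j}\le1200d.$$

Since $\ln u\le\sqrt u$ and $\varepsilon_i^{-1}\le d$,

$$\sum_{j\le i}\varepsilon_j^{-1}\ln(2d\varepsilon_j)\le\sqrt{2d}\sum_{j\le i}\varepsilon_j^{-1/2}\le5d.$$

Adding the two displays gives $\sum_{j\le i}\varepsilon_j^{-1}\ln g_j\le1205d$.

**Second statement.** All counts and complexity terms below refer to $\mathcal I$. If $H\ln\delta^{-1}\ge H^{\rm sum}$, take $\mathcal I'=\mathcal I$ and apply Theorem 1.2. Otherwise assume, by symmetry, that the large arms contribute at least half of $H^{\rm sum}$.

Keep the sizes of the large groups. Redistribute the small arms by placing $\lfloor b_j/j^2\rfloor$ of them at each level $2\le j\le R$, one more at level $R$, and all the rest at level 2. For $2\le j\le R$ we have $\sum_{l\ge j}\lfloor b_l/l^2\rfloor<b_j$. So there are enough arms, and no cumulative count increases. Let $\mathcal I'$ be the evenly spaced instance with these sizes.

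The new small group at level $j\in[2,R]$ has logarithmic size at least $\ln b_j-\ln(2j^2)$. By Theorem 1.2 and the first statement, the expected cost on $\mathcal I'$ is at least a constant times

$$\sum_i|G_i^+|\sum_{2\le j\le i}\varepsilon_j^{-1}\big(\ln b_j-\ln(2j^2)\big)\ge\tfrac13H^{\rm sum}-O(\widetilde H).$$

Here we used $b_1=b_2$, which makes the omitted term $\varepsilon_1^{-1}\ln b_1$ half of $\varepsilon_2^{-1}\ln b_2$. The cost is nonnegative, so we may scale this lower bound down by any constant. As $\Psi\le2H^{\rm sum}+\widetilde H$, we obtain $c\Psi-\widetilde H$. ∎

## 5 UPPER BOUND

This section proves Theorem 1.4. By Fact 2.2, it suffices to treat the estimator model. Theorem 1.5 is proved in Appendix D.

### 5.1 Building Blocks

Write $\mu_{[s]}(S)$ for the $s$-th largest mean in a set $S$. Both lemmas below are proved in Appendix C.

**Lemma 5.1.** *For $1\le m\le|S|$, $\varepsilon\le1$ and $\gamma\le1/2$, there is a procedure $\mathsf{Shortlist}(S,m,\varepsilon,\gamma)$ of cost $O(|S|\varepsilon^{-\alpha}\ln(m/\gamma))$ that returns $C\subseteq S$ with $m\le|C|\le4m$. With probability at least $1-\gamma$:*

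1. *$\mu_{[s]}(C)\ge\mu_{[s]}(S)-\varepsilon$ for all $s\le m$;*
2. *$C$ contains every arm of $S$ whose mean exceeds $\mu_{[m]}(S)+\varepsilon$.*

**Lemma 5.2.** *Suppose that for each $\gamma\le0.1$, a procedure $\mathcal P_\gamma$ returns a wrong answer with probability at most $\gamma$ on every instance. Then one combined procedure returns a wrong answer with probability at most $\delta$ on every instance, and has the following property.*

*Suppose that on some instance each $\mathcal P_\gamma$ has an event $\mathcal E_\gamma$ of probability at least $3/4$, on which it returns an answer, with $\mathrm E[\mathrm{cost}\cdot\mathbf 1_{\mathcal E_\gamma}]\le V_1\ln\gamma^{-1}+V_2$. Then the combined procedure answers on that instance at expected cost $O(V_1\ln\delta^{-1}+V_2)$.*

### 5.2 Algorithm

The procedure keeps a set $S$ of active arms, initially all arms, and a set $Y$ of accepted arms, initially empty. Round $r=1,2,\dots$ has four steps.

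1. **Count.** Let $p_r=k-|Y|$ and $q_r=|S|-p_r$. If $p_r=0$, return $Y$. If $q_r=0$, return $Y\cup S$. Set $\varepsilon=\varepsilon_r/10$ and $\delta_r=\delta/(8r^2)$.
2. **Shortlist.** Let $C=\mathsf{Shortlist}(S,p_r+1,\varepsilon,\delta_r)$.
3. **Estimate.** Call $\mathsf{Est}(A,\varepsilon,\delta_r/(8p_r))$ for every $A\in S$. Let $u$ and $v$ be the $p_r$-th and $(p_r+1)$-th largest estimates within $C$.
4. **Eliminate.** Move to $Y$ the arms of $C$ with estimate above $v+3\varepsilon$. Discard the arms of $S$ with estimate below $u-2\varepsilon$.

Steps 2–4 are written for $p_r\le q_r$. If $p_r>q_r$, we run their mirror image: negate all estimates, exchange $p_r$ with $q_r$, and exchange accepting with discarding.

### 5.3 Correctness

By symmetry, consider a round with $p_r\le q_r$. Suppose no arm has been misplaced so far, so that $S$ has $p_r$ large and $q_r$ small arms. Call the round *good* if:

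- $\mathsf{Shortlist}$ succeeds;
- Step 3 is accurate on all arms of $C$ and on all large arms;
- Step 3 is inaccurate on at most $q_r/(8p_r)$ small arms.

These conditions fail with probability at most $\delta_r$, $2\delta_r$ and $\delta_r$, by Lemma 5.1, a union bound and Markov's inequality respectively.

**Observation 5.1.** *A good round misplaces no arm, and it leaves*

$$p_{r+1}\le\min(p_r,a_{r+1}),\qquad q_{r+1}\le b_{r+1}+q_r/(8p_r).$$

*Proof.* Let $\mu^+=\mu_{[p_r]}(S)\ge\mu_{[k]}$ and $\mu^-=\mu_{[p_r+1]}(S)\le\mu_{[k+1]}$. Then $u\in[\mu^+-2\varepsilon,\mu^++\varepsilon]$ and $v\in[\mu^--2\varepsilon,\mu^-+\varepsilon]$.

An accepted arm has mean above $v+2\varepsilon\ge\mu^-$, so it is large. A large arm has estimate at least $\mu^+-\varepsilon\ge u-2\varepsilon$, so it is not discarded.

An arm of level at most $r$ has gap above $5\varepsilon$. If it is large, it lies in $C$ and its estimate exceeds $\mu^-+4\varepsilon\ge v+3\varepsilon$, so it is accepted. If it is small and accurately estimated, its estimate is below $\mu^+-4\varepsilon\le u-2\varepsilon$, so it is discarded. ∎

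All rounds are good with probability at least $1-\sum_r4\delta_r\ge1-\delta$. In that case the procedure returns the correct answer after at most $R$ full rounds, because $a_{R+1}=b_{R+1}=0$.

### 5.4 Cost

*Proof of Theorem 1.4.* Suppose all rounds are good. For a full round $r$, put $n_r=p_r+q_r$ and $\phi_r=p_r\ln q_r+q_r\ln p_r$. Since $n_r\ln\min(p_r,q_r)\le\phi_r$, the round costs $O(\varepsilon_r^{-\alpha}(n_r\ln(r/\delta)+\phi_r))$.

We have $p_1=a_1$ and $q_1=b_1$. If round $r+1$ is also full, then $a_{r+1},b_{r+1}\ge1$. Observation 5.1 and the inequality $\ln(b+z)\le\ln b+z$, valid for $b\ge1$, give

$$n_{r+1}\le a_{r+1}+b_{r+1}+\frac{n_r}8,\qquad\phi_{r+1}\le a_{r+1}\ln b_{r+1}+b_{r+1}\ln a_{r+1}+\frac{n_r}4.$$

The first recurrence yields $n_r\le\sum_{j\le r}8^{j-r}(a_j+b_j)$. As $\varepsilon_r^{-\alpha}\le4^{r-j}\varepsilon_j^{-\alpha}$,

$$\sum_r\varepsilon_r^{-\alpha}n_r\ln\frac r\delta=O\Big(\sum_j\varepsilon_j^{-\alpha}(a_j+b_j)\ln\frac j\delta\Big)=O(H\ln\delta^{-1}+\widetilde H).$$

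The second recurrence then yields $\sum_r\varepsilon_r^{-\alpha}\phi_r\le H^{\rm sum}+O(H)$.

So the cost is $O(\Psi)$ on an event of probability at least $1-\delta$. Lemma 5.2 turns the procedure into a single algorithm of expected cost $O(\Psi)$ on every instance. In particular, that algorithm halts almost surely. ∎

## Organization of the Appendix

Appendix A works out two families of instances. Appendices B and C prove the lemmas deferred from Sections 2 and 5. Appendix D proves Theorem 1.5.

## A Specific Instances

**Proof of Corollary 1.6.** Fix $L\ge3$ and put $\Lambda=2^{2\alpha L}$. Take the evenly spaced instance with

$$g_j=\big\lceil\exp(\Lambda\varepsilon_j^{\alpha})\big\rceil$$

small arms at each level $2\le j\le L$, and with $k=g_2^2$ large arms, all at level $L$.

The sizes $g_j$ at least halve from one level to the next, so $g_j\le b_j\le2g_j$. Hence $k\ge n/2$, $\ln n=\Theta(\Lambda)$ and $\ln\ln n=\Theta(L)$. For $2\le j\le L$, both $\varepsilon_j^{-\alpha}\ln g_j$ and $\varepsilon_j^{-\alpha}\ln b_j$ are $\Theta(\Lambda)$.

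There are at most $2\sqrt n$ small arms, and each contributes $O(\sqrt\Lambda\ln n)$ to any complexity term. Their total contribution is $O(n)$. Therefore

$$H+\widetilde H=O(n\sqrt\Lambda\ln L),\qquad H^{\max}=\Theta(n\Lambda),\qquad H^{\rm sum}=\Theta(n\Lambda L).$$

Theorem 1.4 gives the upper bound $O(n\Lambda L)$. The matching lower bound follows from Theorem 1.1 for estimators, and from Theorems 1.2 and 1.3(1) for quantum arms. ∎

**Group sizes do not determine the quantum complexity.** Let $k=n/2$, with all large means equal to $5/8$ and all small means equal to $3/8$. The two angles satisfy $\theta_+-\theta_-=\arcsin(1/4)$.

The polynomial $\sin^2(6(\theta-\theta_-))$ vanishes at $\theta_-$ and exceeds $1/2$ at $\theta_+$. With its mirror image, it shows that $d_A\le12$ for every arm. By Theorem 1.5, $O(n)$ pulls suffice for constant $\delta$. This reflects the exact distinguishability of two known unitaries [Aci01].

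The evenly spaced instance with the same group sizes needs $\Omega(n\ln n)$ pulls. So the quantum complexity of an instance depends on more than its group sizes, which is why Definition 1.4 is needed.

## B Missing Proof in Section 2

*Proof of Lemma 2.1.* Let $F$ be the trigonometric polynomial that defines $f$. Bernstein's inequality, applied to $F-1/2$, gives $|F^{(m)}|\le d^m/2$ on $\mathbb R$ for all $m\ge1$. On $J$, the angle $\theta=\arcsin\sqrt\mu$ satisfies $1\le\mathrm d\theta/\mathrm d\mu\le2$. This proves the Lipschitz bound.

Let $\theta_0$ be the angle of $\mu_0$, and let $y=1/(3d)$. Taylor's formula gives

$$|F(\theta_0+\mathrm iy)|\ge\tfrac12-\tfrac12(e^{1/3}-1)>0.3.$$

The function $\Phi(z)=e^{\mathrm idz}F(z)$ is a polynomial in $e^{\mathrm iz}$, so it is bounded and analytic in the upper half-plane. For such a function, $\ln|\Phi|$ is at most the Poisson integral of its boundary values [Gar81, Chapter II]. Therefore

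$$-\frac13+\ln0.3\le\ln|\Phi(\theta_0+\mathrm iy)|\le\frac y\pi\int_{\mathbb R}\frac{\ln F(\theta)}{(\theta-\theta_0)^2+y^2}\,\mathrm d\theta.$$

Rearranging,

$$\int_{\mathbb R}\frac{\ln(1/F(\theta))}{(\theta-\theta_0)^2+y^2}\,\mathrm d\theta\le15d.$$

The integrand is nonnegative, so we may restrict to the angles of $J$. There $\mathrm d\mu\le\mathrm d\theta$ and $(\theta-\theta_0)^2+y^2\le4((\mu-\mu_0)^2+d^{-2})$. The claim follows. ∎

## C Missing Proofs in Section 5

*Proof of Lemma 5.1.* Start with $C_1=S$. While $|C_l|>4m$, estimate every arm of $C_l$ with accuracy $e_l=\varepsilon/(4l^2)$ and failure probability $\gamma2^{-l}/(m+4)$. Let $C_{l+1}$ consist of the $\lceil|C_l|/2\rceil$ arms with the largest estimates. Return the last set, whose size is between $m$ and $4m$. The cost bound follows from $|C_l|\le(2/3)^{l-1}|S|$.

By a union bound and Markov's inequality, with probability at least $1-\gamma2^{-l}$ the best $m$ arms of $C_l$ are estimated accurately and at most $|C_l|/4$ arms are not. Suppose this holds for all $l$.

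If an arm $A$ among the best $m$ of $C_l$ is dropped, then every survivor has estimate at least $\mu_A-e_l$. At least $|C_l|/4>m$ survivors are accurate, so they have mean at least $\mu_A-2e_l$.

Hence, for $s\le m$, the $s$-th largest mean falls by at most $2e_l$ in step $l$. Since $\sum_l2e_l<\varepsilon$, the first property holds. Dropping an arm of mean above $\mu_{[m]}(S)+\varepsilon$ would produce $m$ arms with means above $\mu_{[m]}(S)$, which is impossible. This gives the second property. ∎

*Proof of Lemma 5.2.* Run independent copies of $\mathcal P_{\delta2^{-l}}$ for $l=1,2,\dots$, and return the first answer produced. The error probability is at most $\sum_l\delta2^{-l}=\delta$.

Schedule each query of copy $l$ at time $2^lc$, where $c$ is that copy's cumulative cost including the query. By time $t$, the total cost is at most $\sum_l2^{-l}t=t$.

If $l$ is the first copy whose event occurs, the total cost is at most $2^l$ times the cost of that copy. By independence, the expected total cost is at most

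$$\sum_{l\ge1}4^{1-l}\,2^l\big(V_1\ln(2^l/\delta)+V_2\big)=O(V_1\ln\delta^{-1}+V_2).\qquad∎$$

## D Proof of Theorem 1.5

The algorithm knows the means of $\mathcal I$, but not their order, and it must remain correct on all other instances. It guesses the side of each arm and then verifies the guess.

### D.1 Implementing a Filter

**Lemma D.1.** *For each arm $A$ of $\mathcal I$ there is a test that pulls a given arm $O(d_A)$ times and accepts with probability $h_A(x)$, where $x$ is the mean of that arm. The function $h_A$ is a filter of degree $4d_A$, with $h_A(\mu_A)\ge1/8$ and $\sum_{B\text{ opposite to }A}h_A(\mu_B)\le1$.*

*Proof.* Let $d=d_A$, and let $F$ be the trigonometric polynomial of a filter as in Definition 1.4. Write

$$Q(\theta)=F(\theta)\cdot\frac1{2d+1}\sum_{|m|\le d}e^{\mathrm im(\theta-\theta_A)}=\sum_{|m|\le2d}c_me^{\mathrm im\theta}.$$

By Parseval's identity and $|F|\le1$, we have $\sum_m|c_m|^2\le1/(2d+1)$.

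The rotation by $\theta$ has an eigenvector, independent of $\theta$, with eigenvalue $e^{\mathrm i\theta}$. So $4d$ controlled pulls prepare, up to a global phase, the state

$$v_\theta=(4d+1)^{-1/2}\sum_{|m|\le2d}e^{\mathrm im\theta}|m\rangle.$$

The vector $w=\sqrt{(4d+1)/2}\,\sum_m\overline{c_m}\,|m\rangle$ has norm at most 1. The measurement $\{ww^*,\,I-ww^*\}$ gives its first outcome with probability $|Q(\theta)|^2/2$. This is a trigonometric polynomial of degree at most $4d$. It is at most $F(\theta)$ everywhere, and at least $1/8$ at $\theta_A$. ∎

### D.2 Guessing

Let $\kappa=10^{-3}$. An arm $A$ of $\mathcal I$ is *ready* at stage $t\ge1$ if $2^t\ge d_A$ and $2^t\Delta_A\ge\ln(t+1)$. It stays ready from its first such stage $t_A$ onward, and

$$2^{t_A}=O\big(d_A+\Delta_A^{-1}\ln(1+i_A)\big).$$

Let $N_t$ be a maximal set of ready arms whose means are pairwise at least $\kappa2^{-t}$ apart. These serve as known *templates*.

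To label an input arm $X$, go through the stages $t=1,2,\dots$ with $N_t\ne\emptyset$, making up to 60 attempts at each. An attempt has three steps.

1. Call $\mathsf{Est}(X,\kappa2^{-t},1/2)$, and choose the template $A\in N_t$ whose mean is nearest to the answer.
2. Apply the test $h_A$ to $X$.
3. Call $\mathsf{Est}\big(X,\Delta_A/4,\kappa^2\exp(-3\cdot2^t\Delta_A)\big)$.

If the test accepts and the last estimate is within $\Delta_A/2$ of $\mu_A$, label $X$ with the side of $A$ and stop. An attempt costs $O(2^t)$, since $\Delta_A^{-1}\le d_A\le2^t$.

**Cost on $\mathcal I$.** Suppose $X$ is ready at stage $t$. With probability at least $1/2$, the chosen template satisfies

$$|\mu_A-\mu_X|\le3\kappa2^{-t}\le3\kappa/d_A\le\Delta_A/4.$$

In that case $h_A(\mu_X)\ge1/8-12\kappa\ge1/10$ by the Lipschitz bound, and Step 3 passes with probability at least $1/2$.

So an attempt labels $X$ with probability at least $1/40$, and the stage fails to label it with probability at most $(39/40)^{60}<1/4$. The expected cost of $X$ is thus $O(2^{t_X})$. The total is $O(\sum_Ad_A+\widetilde H)$.

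**Errors on $\mathcal I$.** A template $A$ can label an opposite arm only if its test accepts and Step 3 is inaccurate. By Lemma D.1, the expected number of wrong labels is at most

$$60\kappa^2\sum_t\sum_{A\in N_t}e^{-3\cdot2^t\Delta_A}\le60\kappa^2\sum_{t\ge1}\frac1{(t+1)^2}\sum_{A\in N_t}e^{-2^t\Delta_A}.$$

On each side, the numbers $2^t\Delta_A$ are at least 1 and at least $\kappa$ apart. The inner sum is therefore at most $2/\kappa$, and the whole expression is at most $120\kappa<1/4$.

### D.3 Verification

Fix $\gamma\le0.1$. If the number of arms labelled large is not $k$, give no answer. Otherwise test each arm $X$ by calling $\mathsf{Est}(X,\varepsilon_r,\gamma/(2r^2))$ for $r=1,2,\dots$. The arm passes once an estimate lies more than $\varepsilon_r$ beyond $\tau$ on its labelled side. Here $\tau$ is the threshold of $\mathcal I$. When all arms have passed, return those labelled large.

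**Soundness on any instance.** If the labelled set is wrong, some arm labelled large has a smaller mean than some arm labelled small. At least one of these two does not lie strictly on its labelled side of $\tau$. Fix such an arm before verification begins. It passes with probability at most $\sum_r\gamma/(2r^2)<\gamma$.

**Cost on $\mathcal I$.** All labels are right with probability at least $3/4$. In that case, any accurate estimate with $r\ge i_X+3$ lets $X$ pass. So verification has expected cost $O(H\ln\gamma^{-1}+\widetilde H)$.

Apply Lemma 5.2 to this procedure with error $\delta/2$. Alternate its pulls with those of the algorithm of Theorem 1.4, also run with error $\delta/2$, and return the first answer. The result halts almost surely on every instance and is $\delta$-correct. On $\mathcal I$, it makes $O(H\ln\delta^{-1}+\widetilde H+\sum_Ad_A)$ pulls in expectation. ∎
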